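# Facial reduction by proximal maps: nice convex programs and the dimension of the feasible region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f,g$ be closed proper convex functions on $\mathbb R^n$, $n\ge2$, whose domains intersect. We ask when $f+g$ can be minimized from proximal maps and function values, with no constraint qualification. If $f$ and $g$ are vertically nice in the sense of Lin, Liu and Lourenço, one integer suffices: the dimension $d$ of $\operatorname{dom}f\cap\operatorname{dom}g$. Given $d$, a deterministic algorithm converges to the optimal value, even when there is a duality gap. If a minimizer exists, it also converges to a minimizer and to a solution of the regularized Fenchel dual. No error bound or definability assumption is needed.

We then determine exactly what can be done with less information by randomized methods using proximal, value and subgradient queries. If $d$ is only known to lie in a set $D$, the best worst-case probability of convergence for vertically nice functions is $1/\max\{1,|D\cap\{1,\dots,n-2\}|\}$. In particular, a single method handles all of them if and only if $n\le3$. Without niceness, the probability is zero even for a known $d\in\{1,\dots,n-1\}$.

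## 1 Introduction

Throughout, $n\ge 2$ and $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are closed proper convex functions. We study the program

$$p^*:=\inf_x\ f(x)+g(x).\tag{1.1}$$

Its feasible region $S:=\operatorname{dom}f\cap\operatorname{dom}g$ is always assumed to be nonempty, and we write $d:=\dim S$.

If Slater's condition $\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)\neq\emptyset$ fails, the Fenchel dual of (1.1) can have the wrong value. Lin, Liu and Lourenço [6] repair this by restricting $f$ and $g$ to minimal faces of their domains. They also introduce *vertically nice* functions, for which the repaired dual is particularly simple. We call (1.1) a *nice program* if both functions are vertically nice.

One motivation in [6] for avoiding conic reformulations is that the proximal maps of $f$ and $g$ are often available. However, the facial reduction algorithm of [6] needs exact separating hyperplanes, and the extended duals need detailed descriptions of the domains. It is therefore natural to ask whether the proximal maps themselves are enough to regularize and solve (1.1), and what is missing if they are not.

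For nice programs, we show that the missing information is the number $d$.

### 1.1 Previous works

Facial reduction is due to Borwein and Wolkowicz [2]. It underlies the exact conic duals in [12, 9, 5], and it was extended to (1.1) in [6] and by Scott [18]. Degenerate conic programs can be solved by combining facial reduction with oracles that solve auxiliary conic programs exactly [10, 8]. A proximal query is much weaker, since it involves only one of the two functions.

The closest work on proximal methods is by Ryu, Liu and Yin [17]; see also [7]. They show that Douglas–Rachford iterates are asymptotically feasible and optimal in a suitable sense, provided that there is no duality gap. Our results allow a gap and give convergence of the iterates.

On the negative side, Ryu [16] rules out certain fixed-point splittings for three operators. Zhang, Chen, Xu and Zhang [20] show that, for each iteration budget, zero-respecting methods fail to approximate the value of some simple bilevel problem. Our lower bounds concern arbitrary randomized methods that run forever on one instance of fixed dimension.

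Several ideas used below come from elsewhere. Reading an affine hull from a flat ellipsoid is classical for rational polyhedra [4, Chapter 6]. Selecting a least-norm solution by vanishing regularization goes back to Tikhonov and Browder [3]. The maximal feasible rank is used in [19] to estimate forward errors in semidefinite programming. Ziegler [21] studies the least discrete advice that makes a real problem computable, such as the rank of a linear system. Lemma 5.1 is a version of the hierarchy argument from probabilistic inductive inference [11].

### 1.2 Our contributions

The oracle model is defined in Section 2. All the algorithms use proximal queries only, while the lower bounds also allow value and subgradient queries.

(a) We give a facial reduction algorithm that takes $d$ as input and recovers $\operatorname{aff}S$ in the limit, without passing through a chain of faces. For every nice program it converges to $p^*$. If a minimizer exists, it converges to the least-norm primal and regularized dual solutions (Theorem 3.4). For semialgebraic nice programs, $d$ need not be supplied (Corollary 3.5).

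(b) We show exactly when this integer is needed. For nice programs, the dimensions $0$, $n-1$ and $n$ need not be announced. No two of the dimensions $1,\dots,n-2$ can be handled by one deterministic method. If $q\ge1$ of them are possible, the optimal worst-case success probability is exactly $1/q$ (Theorem 6.2). The hard instances minimize a linear function over a hyperplane section of a nice set, and have joint singularity degree one.

(c) Niceness cannot be dropped from (a). For general programs with a known $d\in\{1,\dots,n-1\}$, the optimal worst-case success probability is zero, even if only the optimal value is requested. For methods restricted to proximal queries, this remains true when the minimal faces are given (Proposition 5.4).

Section 2 collects preliminaries. Sections 3 and 4 contain the algorithms, and Section 5 contains the lower bounds. They are combined in Section 6, and Section 7 discusses the scope of the results.

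## 2 Notation and Preliminaries

We put $\Phi:=f+g$ and $A:=\operatorname{aff}S$, and let $L$ be the subspace parallel to $A$. The program is *solvable* if $\Phi$ has a minimizer. The indicator function, support function and projection associated with a set $C$ are $\delta_C$, $\sigma_C$ and $\Pi_C$. We write $h_{|F}:=h+\delta_F$.

**Faces and niceness.** There are faces $F^1_{\min}$ of $\operatorname{dom}f$ and $F^2_{\min}$ of $\operatorname{dom}g$ such that

$$F^1_{\min}\cap F^2_{\min}=S,\qquad \operatorname{ri}F^1_{\min}\cap\operatorname{ri}F^2_{\min}=\operatorname{ri}S;\tag{2.1}$$

see [6, Proposition 2.3]. The *joint singularity degree* is the least number of successive separating hyperplanes needed to reach them.

A face $F$ of a convex set $C$ is *nice* if $\sigma_F$ is the exact infimal convolution of $\sigma_C$ and $\sigma_{\operatorname{aff}F}$. The set is nice if all its faces are. A proper convex function $h$ is *vertically nice* if $\operatorname{epi}h_{|F}$ is a nice face of $\operatorname{epi}h$ for every face $F$ of $\operatorname{dom}h$. In that case $(h_{|F})^*$ is the exact infimal convolution of $h^*$ and $\sigma_{\operatorname{aff}F}$ [6, Corollary 4.9]. We use this in the following form.

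> **(V)** If $h$ is vertically nice and $F$ is a face of $\operatorname{dom}h$, then every affine minorant of $h_{|F}$ agrees on $\operatorname{aff}F$ with an affine minorant of $h$.

Indeed, if $\ell=\langle s,\cdot\rangle-\gamma\le h_{|F}$, then $\gamma\ge h^*(s-y)+\sigma_{\operatorname{aff}F}(y)$ for some $y$. The required minorant is $\ell-\langle y,\cdot\rangle+\sigma_{\operatorname{aff}F}(y)$.

To construct examples we use the following facts.

- Polyhedra are nice [13, Theorem 20.1]. If $C$ is nice, so is $C\times\mathbb R^k$, directly from the definition.
- A nonempty intersection of finitely many nice sets is nice [6, Proposition 4.4].
- A facially exposed closed convex cone in $\mathbb R^3$ is nice [15]. Hence so is a facially exposed compact convex subset of $\mathbb R^2$, by conic lifting [6, Proposition 4.2 and Theorem 4.5].
- Indicators of nice sets, and proper convex functions with affine domain, are vertically nice [6, Corollary 4.11].

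**Moreau envelopes.** For $t>0$ and a closed proper convex $h$, let $h_t(x):=\min_y\{h(y)+\|x-y\|^2/(2t)\}$. The minimizer is $\operatorname{prox}_{th}(x)$. The gradient $\nabla h_t(x)=(x-\operatorname{prox}_{th}(x))/t$ is $1/t$-Lipschitz and belongs to $\partial h(\operatorname{prox}_{th}(x))$. Moreover, $h_t\uparrow h$ as $t\downarrow0$ [14, Theorems 1.25 and 2.26].

Put $\Phi_t:=f_t+g_t$. These continuous functions increase to $\Phi$, so

$$t_k\to0,\ x_k\to x\quad\Longrightarrow\quad \Phi(x)\le\liminf_k\Phi_{t_k}(x_k).\tag{2.2}$$

**Methods.** For $h\in\{f,g\}$ and $z\in\mathbb R^n$, there are two kinds of queries.

- A *proximal query* at $z$, with any $t>0$, returns $\operatorname{prox}_{th}(z)$ and the value of $h$ there.
- An *evaluation query* at $z$ returns $h(z)$ and, if $\partial h(z)\neq\emptyset$, its least-norm element.

At step $k$, a *method* makes one query and outputs a pair $(x_k,\nu_k)\in\mathbb R^n\times\mathbb R$. Queries and outputs are arbitrary Borel functions of the answers received so far and of a random seed. A *deterministic* method ignores the seed. Douglas–Rachford splitting, with any measurable rule for stepsizes, averaging, anchoring or restarts, is an example.

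A run *finds the value* if $\nu_k\to p^*$. It *finds a minimizer* if $x_k$ converges to one. It *solves* the program if it finds the value and, when the program is solvable, finds a minimizer.

An algorithm that makes finitely many queries between consecutive outputs is regarded as a method by repeating its latest output.

## 3 Facial Reduction from Proximal Maps

### 3.1 A dual that depends only on the affine hull

Let $B\supseteq S$ be an affine set with parallel subspace $M$, and fix $x_0\in B$. Consider

$$\sup\big\{\langle a+b,x_0\rangle-f^*(a)-g^*(b)\ \big|\ a+b\in M^\perp\big\}.\tag{$D_B$}$$

For $B=\mathbb R^n$ this is the Fenchel dual. For $B=A$ it is the regularized dual [6, (4.12)], written in the variables $a=-y-\lambda$ and $b=\lambda-z$.

Let $x\in S$ and let $(a,b)$ be feasible. Then $\Phi(x)$ exceeds the dual objective by the sum of two Fenchel–Young gaps. So weak duality holds, with equality exactly when

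$$a\in\partial f(x),\qquad b\in\partial g(x),\qquad a+b\in M^\perp.\tag{3.1}$$

We call $B$ *exact* if $p^*=-\infty$ or $(D_B)$ attains the value $p^*$. For finite $p^*$, this means that there are affine functions $\ell_1\le f$ and $\ell_2\le g$ with $\ell_1+\ell_2=p^*$ on $B$. Under Slater's condition, $\mathbb R^n$ is exact [13, Theorem 31.1].

**Lemma 3.1.** *For a nice program, $A$ is exact.*

*Proof.* Suppose that $p^*$ is finite. By (2.1) and [13, Theorem 31.1], the functions $f_{|F^1_{\min}}$ and $g_{|F^2_{\min}}$ have affine minorants whose sum is identically $p^*$. By (V), we can turn them into minorants of $f$ and $g$ without changing them on $A\subseteq\operatorname{aff}F^1_{\min}\cap\operatorname{aff}F^2_{\min}$. ∎

### 3.2 The algorithm

By Lemma 3.1, it is enough to locate $A$. We can only approximate it, and the regularization parameter must tend to zero more slowly than the approximation error. No rate for that error is known in advance. The integer $d$ allows us to *measure* the error, as the $(d+1)$-st semi-axis of an ellipsoid.

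> **Algorithm 1** (with parameter $j\in\{0,\dots,n\}$). For $k=1,2,\dots$, do the following.
>
> **Step 1.** Let $\Psi_k:=\Phi_{2^{-k}}+\|\cdot\|^2$. Find $\mu_k$ with $1\le\mu_k-\min\Psi_k\le2$, and let $T_k:=\{\Psi_k\le\mu_k\}$.
>
> **Step 2.** Find an ellipsoid $E_k\supseteq T_k$ that lies in $T_k$ after being shrunk about its center by the factor $(n+1)\sqrt n$.
>
> **Step 3.** Let $L_k$ be the span of the $j$ longest axes of $E_k$, and let $A_k$ be its translate through the center. Let $\omega_k$ be the length of the $(j+1)$-st longest semi-axis, with $\omega_k:=0$ if $j=n$. Set $\tau_k:=\sqrt{\omega_k}+2^{-k}$.
>
> **Step 4.** Let $J_k:=\Phi_{\tau_k}+\frac{\tau_k}2\|\cdot\|^2$. Find $x_k\in A_k$ with $\|\Pi_{L_k}\nabla J_k(x_k)\|\le\tau_k^2$. Output
> $$x_k,\qquad \nu_k:=J_k(x_k),\qquad a_k:=\nabla f_{\tau_k}(x_k),\qquad b_k:=\nabla g_{\tau_k}(x_k).$$

Each iteration needs finitely many proximal queries, for any $f$, $g$ and $j$. Two queries give the value and gradient of $\Psi_k$ or $J_k$ at a point.

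For Step 1, run the gradient method until $\|\nabla\Psi_k(y)\|\le2$, and set $\mu_k:=\Psi_k(y)+1$. Strong convexity gives the bounds on $\mu_k$. The set $T_k$ lies between the balls about $y$ of radii $2^{-k/2}/3$ and $3$.

Step 2 is the Löwner–John rounding procedure [4, Sections 3.3 and 4.6]. Start with the outer ball. If the current ellipsoid has center $c$ and semi-axis vectors $e_i$, test the points $c\pm e_i/(n+1)$. If all lie in $T_k$, stop. Otherwise, the gradient of $\Psi_k$ at a failing point gives a shallow cut that reduces the volume. The number of cuts is polynomial in $n$ and $k$.

For Step 4, the projected gradient method is the contraction

$$x\ \longmapsto\ \Pi_{A_k}\left(\frac{\operatorname{prox}_{\tau_kf}(x)+\operatorname{prox}_{\tau_kg}(x)}{2+\tau_k^2}\right).$$

### 3.3 Convergence

Constants in this subsection may depend on the program, but not on $k$. The next two results do not use niceness.

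**Lemma 3.2** (Recovering the affine hull). *If $j\ge d$, then $\tau_k\to0$, and there is $\kappa$ such that, for all large $k$,*

$$\operatorname{dist}(y,A_k)\le\kappa\tau_k^2(1+\|y\|)\qquad\forall y\in A.\tag{3.2}$$

*If $j=d$, then $\kappa$ can be chosen so that also*

$$\operatorname{dist}(x,A)\le\kappa\tau_k^2(1+\|x\|)\qquad\forall x\in A_k.\tag{3.3}$$

*Proof.* Let $\Psi:=\Phi+\|\cdot\|^2$ and $\psi^*:=\min\Psi$. By (2.2) and the coercivity of $\Psi_1$, we have $\min\Psi_k\uparrow\psi^*$. Hence, for large $k$,

$$Q:=\{\Psi\le\psi^*+\tfrac12\}\ \subseteq\ T_k\ \subseteq\ \{\Psi_k\le\psi^*+2\}.\tag{3.4}$$

The sets on the right are compact and decrease to a subset of $S$. So the largest distance $\Delta_k$ from one of their points to $A$ tends to zero.

Suppose that $d\le j<n$. The span of the $j+1$ longest axes contains a unit vector orthogonal to $L$. The shrunken ellipsoid contains a segment of half-length $\omega_k/((n+1)\sqrt n)$ in that direction. Therefore

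$$\omega_k\le(n+1)\sqrt n\,\Delta_k.\tag{3.5}$$

This also holds for $j=n$, and it gives $\tau_k\to0$.

Every segment from the minimizer of $\Psi$ to a point of $S$ has an initial piece in $Q$. Thus $\operatorname{aff}Q=A$, and we can fix affinely independent points $y_0,\dots,y_d\in Q$. For large $k$ they lie in $E_k$, so each is within $\omega_k$ of $A_k$. The map $y\mapsto y-\Pi_{A_k}y$ is affine and $\omega_k\le\tau_k^2$. Using barycentric coordinates, we obtain (3.2), and also $\|e-\Pi_{L_k}e\|=O(\tau_k^2)\|e\|$ for $e\in L$.

Now let $j=d$. For large $k$, the last estimate shows that $\Pi_{L_k}:L\to L_k$ is bijective, with inverse of norm at most $2$. Each $x\in A_k$ therefore equals $\Pi_{A_k}y$ for some $y\in A$ with $\|y-y_0\|\le2\|x-y_0\|$. Applying (3.2) to $y$ gives (3.3). ∎

**Proposition 3.3.** *Let $B\supseteq S$ be an exact affine set. Suppose that $\tau_k\to0$ and that (3.2) and (3.3) hold for large $k$ with $B$ in place of $A$.*

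*(i) We have $\nu_k\to p^*$.*

*(ii) If the program is not solvable, then $\|x_k\|\to\infty$.*

*(iii) If it is solvable, then $|\nu_k-p^*|=O(\tau_k)$. Moreover, $x_k$ converges to the least-norm minimizer, and $(a_k,b_k)$ converges to the least-norm optimal solution of $(D_B)$.*

*Proof.* Write $\tau=\tau_k$. Since $J_k$ is $\tau$-strongly convex, Step 4 gives $\nu_k\le\min_{A_k}J_k+\tau^3/2$. Fix $y\in S$ and put $y_k:=\Pi_{A_k}y$. Using only (3.2) and $\tau\to0$, we get

$$\nu_k\le\Phi(y)+\frac{\|y-y_k\|^2}{\tau}+\frac\tau2\|y_k\|^2+\frac{\tau^3}2=\Phi(y)+O(\tau).\tag{3.6}$$

Thus $\limsup\nu_k\le p^*$.

If $p^*$ is finite, take minorants $\ell_1,\ell_2$ as in the definition of exactness, with gradients $a,b$. Then $f_\tau\ge\ell_1-\frac\tau2\|a\|^2$ and $g_\tau\ge\ell_2-\frac\tau2\|b\|^2$. By (3.3),

$$\nu_k\ge p^*-\frac\tau2\big(\|a\|^2+\|b\|^2\big)-\kappa\tau^2\|a+b\|(1+\|x_k\|)+\frac\tau2\|x_k\|^2\ge p^*-O(\tau).$$

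This proves (i), and also the estimate in (iii) on taking a minimizer $y$ in (3.6). By (2.2), every cluster point of $(x_k)$ is a minimizer, which proves (ii).

Suppose that the program is solvable. The set $Z$ of triples satisfying (3.1) is the product of the primal and dual solution sets. It is nonempty, closed and convex. Let $w=(x,a,b)$ be its least-norm point, and put

$$w_k:=(x_k,a_k,b_k),\qquad \rho_k:=\nabla J_k(x_k)=a_k+b_k+\tau x_k.$$

We have $a_k\in\partial f(x_k-\tau a_k)$ and $b_k\in\partial g(x_k-\tau b_k)$. Monotonicity gives

$$0\le\langle a_k-a,\,x_k-\tau a_k-x\rangle+\langle b_k-b,\,x_k-\tau b_k-x\rangle.$$

Rearranging, and splitting $x_k-x$ at $\Pi_{A_k}x$, we obtain

$$\begin{aligned}\tau\langle w_k,w_k-w\rangle&\le\langle\rho_k,x_k-x\rangle-\langle a+b,x_k-x\rangle\\&\le\tau^2\|x_k-x\|+\|\rho_k\|\operatorname{dist}(x,A_k)+\|a+b\|\operatorname{dist}(x_k,B).\end{aligned}$$

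By (3.2) and (3.3),

$$\langle w_k,w_k-w\rangle\le O(\tau_k)(1+\|w_k\|).\tag{3.7}$$

In particular, $(w_k)$ is bounded.

Each fixed $e\in M$ is a difference of two points of $B$, so it is within $O(\tau^2)$ of $L_k$ by (3.2). Together with Step 4, this gives $\Pi_M(a_k+b_k)=O(\tau)$. Since subdifferentials have closed graphs, every cluster point $\bar w$ of $(w_k)$ lies in $Z$. By (3.7), $\|\bar w\|\le\|w\|$. Hence $\bar w=w$. ∎

Lemmas 3.1 and 3.2 allow us to take $B=A$. This proves our first main result.

**Theorem 3.4** (One integer suffices). *Let (1.1) be a feasible nice program, and run Algorithm 1 with $j=d$. Then $A_k$ approaches $\operatorname{aff}S$ in the sense of (3.2) and (3.3), and $\nu_k\to p^*\in[-\infty,\infty)$.*

*If there is no minimizer, then $\|x_k\|\to\infty$. Otherwise $|\nu_k-p^*|=O(\tau_k)$, the points $x_k$ converge to the least-norm minimizer, and $(a_k,b_k)$ converges to the least-norm optimal solution of $(D_A)$.*

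For semialgebraic data, the ellipsoids also reveal $d$. This covers all feasible semidefinite programs, and the example with a duality gap in [6, Section 7].

**Corollary 3.5.** *Let (1.1) be a feasible nice program with semialgebraic $f$ and $g$. At iteration $k$, let $j$ be the number of semi-axes of $E_k$ longer than $1/k$. Then $j=d$ for all large $k$, and the conclusions of Theorem 3.4 hold. If the program is solvable, then $\nu_k,x_k,a_k,b_k$ converge geometrically in $k$.*

*Proof.* We have $\Delta_k=\Delta(2^{-k})$ for a semialgebraic function $\Delta$ that tends to zero at $0$. Hence $\Delta_k$ decays geometrically [1, Section 2.6]. By (3.5), so do all semi-axes after the $d$-th. The first $d$ are bounded away from zero, because $E_k$ contains the $d$-dimensional set $Q$. Thus $j=d$ eventually, and $\tau_k$ decays geometrically.

Suppose that the program is solvable. The continuous semialgebraic function

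$$(x,a,b)\mapsto\|x-\operatorname{prox}_f(x+a)\|+\|x-\operatorname{prox}_g(x+b)\|+\|\Pi_L(a+b)\|$$

vanishes exactly on $Z$, and its value at $w_k$ is $O(\tau_k)$. The Łojasiewicz inequality [1, Section 2.6] gives $\operatorname{dist}(w_k,Z)=O(\tau_k^\gamma)$ for some $\gamma>0$. Since $w=\Pi_Z0$, (3.7) yields

$$\|w_k-w\|^2=\langle w_k,w_k-w\rangle-\langle w,w_k-w\rangle\le O(\tau_k)+\|w\|\operatorname{dist}(w_k,Z).\qquad∎$$

## 4 Three Dimensions That Need Not Be Announced

We now show that programs with $d\in\{0,n-1,n\}$ can be solved by a method that was designed for another dimension.

**Lemma 4.1.** *If $d=0$, then Algorithm 1 solves the program for every $j$, with or without niceness.*

*Proof.* Let $S=\{\bar x\}$. Lemma 3.2 and (3.6) give $\tau_k\to0$ and $\limsup\nu_k\le p^*$.

Fix a sphere of positive radius about $\bar x$. By (2.2) and compactness, $\Phi_t>p^*+1$ on this sphere for small $t$. Since $\Phi_t(\bar x)\le p^*$, convexity places $\{\Phi_t\le p^*+1\}$ inside the sphere. Hence $x_k\to\bar x$, and (2.2) gives $\nu_k\to p^*$. ∎

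**Lemma 4.2.** *Suppose that $d=n$, or that the program is nice and $d=n-1$. Then Algorithm 1 with $j=n$ solves the program.*

*Proof.* By Proposition 3.3, it suffices to show that $\mathbb R^n$ is exact. We may assume that $p^*$ is finite and Slater's condition fails, so that $d=n-1$.

There is a nonconstant affine function $\ell$ with $\ell\le0$ on $\operatorname{dom}f$ and $\ell\ge0$ on $\operatorname{dom}g$. Its zero set contains $S$, so it equals $A$. The minorants from Lemma 3.1 therefore satisfy $\ell_1+\ell_2=p^*+\lambda\ell$ for some $\lambda\in\mathbb R$.

If $\lambda\ge0$, replace $\ell_2$ by $\ell_2-\lambda\ell$. Otherwise, replace $\ell_1$ by $\ell_1-\lambda\ell$. We obtain minorants whose sum is identically $p^*$. ∎

Niceness also makes the condition $d\ge n-1$ detectable in finite time. Enumerate $\mathbb Q^n$ as $z_1,z_2,\dots$, and set

$$W_k:=\operatorname{conv}\{\operatorname{prox}_f(z_i)\}_{i\le k}\ \cap\ \operatorname{conv}\{\operatorname{prox}_g(z_i)\}_{i\le k}\ \subseteq\ S.$$

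**Lemma 4.3.** *For a nice program, $d\ge n-1$ if and only if $\dim W_k\ge n-1$ for some $k$.*

*Proof.* The "if" part follows from $W_k\subseteq S$. For the converse, let $h\in\{f,g\}$ and let $F$ be a face of $\operatorname{dom}h$ with $\dim F\ge n-1$. We claim that $F\cap\operatorname{prox}_h(\mathbb Q^n)$ is dense in $F$.

If $F=\operatorname{dom}h$, this holds because $\operatorname{prox}_h$ is continuous and its range contains $\operatorname{ri}F$.

Otherwise, $\operatorname{dom}h$ has dimension $n$ and $\operatorname{aff}F$ is a supporting hyperplane. Let $s$ be its outer normal. The function $h_{|F}=h+\delta_{\operatorname{aff}F}$ is closed, proper and convex. Given $z$, put $x:=\operatorname{prox}_{h_{|F}}(z)$. By (V), we have $z-x+\lambda s\in\partial h(x)$ for some $\lambda$. The same holds for all larger $\lambda$, since $s$ is normal to $\operatorname{dom}h$ at $x$. Therefore the closed sets

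$$U_i:=\{z\mid\operatorname{prox}_h(z+is)=\operatorname{prox}_{h_{|F}}(z)\},\qquad i=1,2,\dots,$$

cover $\mathbb R^n$. By Baire's theorem, the union of their interiors is dense. Hence $\bigcup_i\big(U_i\cap(\mathbb Q^n-is)\big)$ is dense. Its image under $\operatorname{prox}_{h_{|F}}$ is dense in $F$ and lies in $\operatorname{prox}_h(\mathbb Q^n)$. This proves the claim.

A dense convex subset of $F$ contains $\operatorname{ri}F$. So $\operatorname{ri}F\subseteq\operatorname{conv}\operatorname{prox}_h(\mathbb Q^n)$. If $d\ge n-1$, this applies to both faces in (2.1), and gives $\operatorname{ri}S\subseteq\bigcup_kW_k$. Some $W_k$ then contains $n$ affinely independent points. ∎

**Proposition 4.4.** *For each $j\in\{0,\dots,n\}$, there is a deterministic method $\mathcal M_j$, using only proximal queries, that solves every feasible nice program with $d\in\{0,j,n-1,n\}$.*

*Proof.* Perform iteration $k$ of Algorithm 1 with parameter $n$ if $\dim W_k\ge n-1$, and with parameter $j$ otherwise. If $d\ge n-1$, apply Lemmas 4.3 and 4.2. If $d\le n-2$, the parameter is always $j$, and Lemma 4.1 or Theorem 3.4 applies. ∎

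## 5 Lower Bounds

We encode a sequence $\alpha$ in a convex program whose optimal value determines $\limsup\alpha$. Almost surely, each query will reveal only finitely many terms of $\alpha$.

### 5.1 Interlude on guessing a limit superior

Let $R=\{r_1<\dots<r_q\}$ be a set of nonnegative integers. We give $R^{\mathbb N}$ the product topology.

**Lemma 5.1.** *For each $\alpha\in R^{\mathbb N}$, let $\Pr_\alpha$ be the law of a real random sequence $(Y_k)$. Suppose that the probability of each event depending on finitely many $Y_k$ is continuous in $\alpha$. If $\Pr_\alpha(Y_k\to\limsup\alpha)\ge p$ for all $\alpha$, then $p\le1/q$.*

*Proof.* Set $r_0:=-\infty$. We prove the following statement by induction on $j=0,\dots,q$.

> Given a finite word $\gamma$, an integer $K$ and $\eta>0$, there are $K'>K$ and an extension $\gamma'$ of $\gamma$ by symbols at most $r_j$ such that
> $$\Pr\nolimits_\alpha\big(Y_k<r_j+\tfrac12\text{ for some }k\in(K,K']\big)>jp-\eta$$
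> for every $\alpha$ beginning with $\gamma'$.

For $j=0$, take $\gamma'=\gamma$.

Let $j\ge1$. Starting from $\gamma$ and $K$, apply the statement for $j-1$ with tolerance $\eta/2$, and then append the symbol $r_j$. Repeat this forever, each time starting from the latest word and integer. We obtain a sequence $\alpha$ with $\limsup\alpha=r_j$ and infinitely many disjoint time windows. In each window, $Y_k<r_{j-1}+\frac12$ occurs with $\Pr_\alpha$-probability at least $(j-1)p-\eta/2$.

By the reverse Fatou lemma, this inequality occurs infinitely often with at least the same probability. That event is disjoint from $\{Y_k\to r_j\}$, which has probability at least $p$. On both events, $Y_k<r_j+\frac12$ for some $k>K$. So the required bound holds at $\alpha$ for a finite $K'$. By continuity, it holds for all sequences sharing a long enough prefix $\gamma'$ with $\alpha$.

Taking $j=q$ gives $1>qp-\eta$ for every $\eta>0$. ∎

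### 5.2 Hiding the feasible region

Since answers are exact, we must prevent a method from querying the feasible region itself.

Give $\Xi:=\{1,3\}^{\mathbb N}$ the uniform product measure. For $\xi\in\Xi$, let

$$\theta=\theta(\xi):=\sum_{i\ge1}\xi_i5^{-i},\qquad I_l:=\sum_{i\le l}\xi_i5^{-i}+[0,5^{-l}]\quad(l\ge0).$$

The map $\theta$ is injective and takes values in $(0,1)$. The set $I_l\setminus I_{l+1}$ consists of two intervals, of lengths $5^{-l-1}$ and $3\cdot5^{-l-1}$.

For $\beta\in(0,1)$, consider the continuous function on $[0,1]$ that equals $\beta^l$ at both endpoints of $I_l$, is affine on the components of each $I_l\setminus I_{l+1}$, and vanishes at $\theta$. Its absolute slopes on these components are $5(1-\beta)(5\beta)^l$ and one third of that number. We need two choices of $\beta$.

- For $\beta=1/25$, call the function $H$. Its absolute slopes decrease to $0$ towards $\theta$. So $H$ is convex and $H'(\theta)=0$.
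- For $\beta=4/5$, call it $G$. Its absolute slopes increase to $\infty$ towards $\theta$. So $G$ is concave on $[0,\theta]$ and on $[\theta,1]$, and $G(v)/|v-\theta|\to\infty$ as $v\to\theta$.

Either function is at most $\beta^l$ on $I_l$, and outside $I_l$ it depends only on $\xi_1,\dots,\xi_l$. In particular, it is jointly continuous in $\xi$ and $v$.

Consider programs indexed by $(\alpha,\xi)\in R^{\mathbb N}\times\Xi$, on a space with a distinguished coordinate $v$. Call a query *stable* at $(\alpha,\xi)$ if, for some $l$, its answer is the same for all $(\alpha',\xi')$ that agree with $(\alpha,\xi)$ in the first $l$ places.

**Lemma 5.2.** *Suppose that such a family has the following properties.*

*(i) For each $\alpha$, both functions are jointly lower semicontinuous in $\xi$ and their argument.*

*(ii) Every query at a point with $v\ne\theta(\xi)$ is stable at $(\alpha,\xi)$.*

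*(iii) The optimal value is $\limsup\alpha-m$, for a constant $m$.*

*If a method finds the value of every program in the family with probability at least $p$, then $p\le1/|R|$.*

*Proof.* By (i), the functions are normal integrands. Their proximal maps are therefore measurable in $\xi$ [14, Chapter 14], and continuous in $(t,z)$. Also, $\nabla h_t(z)$ converges as $t\downarrow0$ exactly when $\partial h(z)\neq\emptyset$, and its limit is the least-norm subgradient. Thus all answers are Borel functions of $\xi$ and the query.

Fix $\alpha$ and the seed. Call $\xi$ *bad* if the run on $(\alpha,\xi)$ makes a query with $v=\theta(\xi)$. Suppose that the first such query is the $k$-th. The earlier queries are stable. So, for some $l$, the first $k$ queries are the same for all $\xi'$ beginning with $\xi_1,\dots,\xi_l$. Give $\xi$ the label $(k;\xi_1,\dots,\xi_l)$.

Two bad sequences with the same label have the same $k$-th query. They therefore have the same $\theta$, and are equal. Hence only countably many $\xi$ are bad.

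Now draw $\xi$ at random, independently of the seed. By Fubini's theorem, for each $\alpha$, almost surely every query is stable. If $\alpha^{(i)}\to\alpha$, then almost surely the first $k$ outputs on $(\alpha^{(i)},\xi)$ equal those on $(\alpha,\xi)$ for all large $i$. By dominated convergence, Lemma 5.1 applies to $Y_k:=\nu_k+m$. ∎

### 5.3 Nice programs

**Proposition 5.3.** *Let $D\subseteq\{1,\dots,n-2\}$ have $q\ge2$ elements. There is a family of solvable nice programs, with $d\in D$ and joint singularity degree one, on which no method finds the value with worst-case probability greater than $1/q$.*

*Proof.* Let $m:=n-3$ and $R:=\{n-2-d\mid d\in D\}\subseteq\{0,\dots,m\}$. Write points of $\mathbb R^n$ as $(x,y_1,\dots,y_m,v,u)$. Let $C=C_{\alpha,\xi}$ be the closed convex set defined by

$$\begin{gathered}x\ge0,\qquad y\in[0,1]^m,\qquad 0\le v\le1,\qquad H(v)\le u\le1,\\ y_s\le x/i+iu\quad\text{for all }i\ge1\text{ and }1\le s\le\alpha_i.\end{gathered}\tag{5.1}$$

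Set

$$f:=\delta_C,\qquad g:=-(y_1+\dots+y_m)+\delta_{\{u=0\}}.$$

*The feasible region.* On $S$ we have $u=0$ and $v=\theta$. Let $r:=\limsup\alpha$. For $s\le r$, infinitely many constraints $y_s\le x/i$ are present, so $y_s=0$. For $s>r$, only finitely many are present, so $y_s$ ranges freely over $[0,1]$ when $x$ is large. Thus

$$d=1+m-r\in D,\qquad p^*=r-m,$$

and $p^*$ is attained. The hyperplane $\{u=0\}$ separates the two domains properly. It produces the faces $S$ and $\{u=0\}$, whose relative interiors meet. So the joint singularity degree is one.

*Niceness.* The domain of $g$ is affine, so it suffices to show that $C$ is nice. It is the intersection of a polyhedron with a cylinder over

$$B:=\{(v,u)\mid0\le v\le1,\ H(v)\le u\le1\}$$

and with $m$ cylinders over cones of the form

$$K_N:=\{(x,y,u)\in\mathbb R^3_+\mid y\le x/i+iu\ \ \forall i\in N\},\qquad N\subseteq\{1,2,\dots\}.$$

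By Section 2, it is enough to check that $B$ and $K_N$ are facially exposed. For finite $N$, the cone is polyhedral, so assume that $N$ is infinite.

Near any point with $u>0$, each of these sets is described by finitely many valid affine inequalities. The sum of those active at the point exposes its minimal face. The remaining faces lie in $\{u=0\}$. For $B$, the only one is the point $(\theta,0)$, which is exposed by $u$. For $K_N$, they are the ray through $(1,0,0)$, exposed by $u$, and the origin, exposed by $x+y+u$. Hence $C$ is nice.

*Stability.* The function $g$ does not depend on $(\alpha,\xi)$. Let $\bar z$ be a point with $(v,u)\ne(\theta,0)$. We claim that all $C_{\alpha',\xi'}$ coincide in a fixed neighborhood of $\bar z$, provided that $(\alpha',\xi')$ agrees with $(\alpha,\xi)$ in the first $l$ places and $l$ is large.

If $u>0$ at $\bar z$, choose $l$ and the neighborhood so that $u>1/l>25^{-l}$ throughout it. There, the constraints with $i>l$ are redundant, and the condition $H(v)\le u$ depends only on $\xi_1,\dots,\xi_l$. If $u<0$, or if $u=0$ and $v\neq\theta$, then all the sets miss a neighborhood of $\bar z$ once $l$ is large. This proves the claim, and with it the stability of evaluation queries with $v\neq\theta$.

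A proximal query to $f$ at $z$ returns $\Pi_Cz$. Suppose that $\Pi_Cz=(x,y,\theta,0)$. The curve $v\mapsto(x,y,v,H(v))$ lies in $C$ and passes through this point in the direction of the $v$-axis. Optimality of the projection forces the $v$-coordinate of $z$ to be $\theta$.

So a query with $v\ne\theta$ returns a point to which the claim applies. This point is a local, hence global, minimizer of the distance from $z$ over each $C_{\alpha',\xi'}$. The query is therefore stable.

Finally, the conditions (5.1) are jointly closed in $\xi$ and the point. All hypotheses of Lemma 5.2 hold. ∎

In this family $p^*=1-d$. The same bound therefore applies to determining $d$ in the limit, so the input to Theorem 3.4 cannot in general be obtained from queries.

### 5.4 Non-nice programs

**Proposition 5.4.** *Fix $d\in\{1,\dots,n-1\}$. For every method and every $\eta>0$, there is a solvable program with $\dim S=d$ on which the method finds the value with probability less than $\eta$. For methods using only proximal queries, both domains, and hence both minimal faces, can be fixed in advance.*

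*Proof.* First let $n=2$ and $d=1$. Choose $q>1/\eta$ and put $R:=\{0,\dots,q-1\}$. Define

$$\begin{aligned}f(x,v)&:=-G(v)+\sup_{i\ge1}\max\{0,\ \alpha_i-x/i-iG(v)\}&&\text{for }x\ge0,\ \theta\le v\le1,\\ g(x,v)&:=-G(v)&&\text{for }0\le v\le\theta,\end{aligned}$$

with the value $+\infty$ elsewhere. Both functions are proper and convex, and they are jointly lower semicontinuous in $(\xi,x,v)$.

On $S=\mathbb R_+\times\{\theta\}$, their sum is $\sup_i\max\{0,\alpha_i-x/i\}$. This is at least $\limsup\alpha$, with equality for large $x$. Thus $p^*=\limsup\alpha$, and it is attained.

Consider a small neighborhood of a point with $v\neq\theta$. It misses $\mathbb R\times I_l$ for large $l$. Wherever $G$ is defined in it, $G$ is bounded away from zero and depends on finitely many digits of $\xi$. Only finitely many terms of the supremum can be nonzero there. So evaluation queries with $v\ne\theta$ are stable.

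On the respective domains we have

$$f(x,v)\le f(x,\theta)-G(v),\qquad g(x,v)=g(x,\theta)-G(v).$$

Since $G$ has infinite one-sided slopes at $\theta$, neither function has a subgradient on the line $v=\theta$. Every proximal point therefore has $v\neq\theta$. As local minimizers are global, *all* proximal queries are stable. Lemma 5.2 bounds the worst-case probability by $1/q<\eta$.

If only proximal queries are used, fix $\xi$. The domains no longer vary with $\alpha$, and every query is still stable. So Lemma 5.1 applies directly to $Y_k:=\nu_k$.

For general $n$ and $d$, add $d-1$ coordinates on which neither function depends, and $n-d-1$ coordinates that both functions constrain to be zero. The argument is unchanged. ∎

## 6 The Exact Success Probability

We first transfer the lower bounds from values to minimizers.

**Lemma 6.1.** *Every method can be converted, by adding proximal queries, into one that finds the value whenever the original finds a minimizer.*

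*Proof.* After the output $x_k$, let $N_k:=\max_{i\le k}\lceil\|x_i\|\rceil$. Use finitely many projected gradient steps to compute $\min\{\Phi_{1/k}(x)\mid\|x\|\le N_k\}$ within $1/k$, and report this number.

If $x_k$ converges to a minimizer, then $N_k$ is eventually constant and the corresponding ball contains that minimizer. By $\Phi_{1/k}\le\Phi$ and (2.2), the reported numbers converge to $p^*$. ∎

For a class $\mathcal P$ of programs, define

$$\operatorname{succ}(\mathcal P):=\sup_{\text{methods}}\ \inf_{(f,g)\in\mathcal P}\ \Pr\big(\text{the method solves (1.1)}\big).$$

**Theorem 6.2.** *Let $n\ge2$ and $\emptyset\ne D\subseteq\{0,\dots,n\}$. Let $\mathcal C_D$ be the class of feasible programs on $\mathbb R^n$ with $d\in D$, and let $\mathcal N_D$ be the subclass of nice programs. Then*

$$\operatorname{succ}(\mathcal N_D)=\frac1{\max\{1,\ |D\cap\{1,\dots,n-2\}|\}},\qquad \operatorname{succ}(\mathcal C_D)=\begin{cases}1&\text{if }D\subseteq\{0,n\},\\0&\text{otherwise.}\end{cases}$$

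*Both suprema are attained using only proximal queries, and by a deterministic method when they equal $1$. The same formulas hold on the solvable members of these classes, whether success means finding the value, finding a minimizer, or both.*

*Proof.* Let $D':=D\cap\{1,\dots,n-2\}$. If $D'=\emptyset$, the method $\mathcal M_n$ of Proposition 4.4 solves all of $\mathcal N_D$. Otherwise, choose $j\in D'$ uniformly at random and run $\mathcal M_j$. This succeeds with probability at least $1/|D'|$ on every member of $\mathcal N_D$. For $|D'|\ge2$, Proposition 5.3 shows that this is optimal.

If $D\subseteq\{0,n\}$, then Algorithm 1 with $j=n$ solves all of $\mathcal C_D$, by Lemmas 4.1 and 4.2. In every other case, Proposition 5.4 applies.

The hard instances are solvable, and their bounds concern the value alone. Lemma 6.1 gives the same bounds for minimizers. ∎

Taking $D=\{0,\dots,n\}$ gives the case where nothing is known about the feasible region.

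**Corollary 6.3.** *For $n\ge2$, a single deterministic method solves all feasible nice programs on $\mathbb R^n$ if and only if $n\le3$. For $n\ge4$, the best worst-case success probability is $1/(n-2)$.*

## 7 Concluding Remarks

Vertical niceness was introduced in [6] to simplify dual formulas. The results above show that it also changes what algorithms can achieve. For nice programs, the dimension of the feasible region replaces the entire chain of faces. For general programs, even the minimal faces do not suffice for a proximal method. The joint singularity degree cannot replace $d$, since it equals one throughout the family in Proposition 5.3.

These results concern convergence in the limit. The quantity $\tau_k$ is computed by the algorithm, but the constant in $|\nu_k-p^*|=O(\tau_k)$ is not, so Theorem 3.4 gives no stopping rule. The hard instances are not semialgebraic, in line with Corollary 3.5. Their feasible regions are unbounded, and we have not determined the optimal probability of finding a minimizer when both domains are bounded.

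The lower bounds also depend on the oracle model. An exact linear minimization oracle for the set (5.1) would reveal $\theta$ at once. It would be interesting to know whether such an oracle changes the constant $1/(n-2)$.
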